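\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact subdifferential formulas on uniformly complete convex sets,
and a dichotomy for extremal Borel bands of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Br{\o}ndsted--Rockafellar theorem, and the representation of normal cones
to sublevel sets by exact subdifferentials, are proved in an arbitrary dual
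pair under a uniform completeness condition on sublevel sets. This covers both
Banach spaces and epi-pointed functions. For a bounded convex Borel subset of
the dual of a separable Banach space, extremal in its weak* closure, uniform
completeness is also necessary for the density of subgradients. In the duality
between measures and bounded continuous functions on a Polish space, every
$G_\delta$ band of probability measures is shown to be uniformly complete,
whereas an extremal Borel band which is not $G_\delta$ carries a proper, lower
semicontinuous, convex function with no subgradient at all.
\end{abstract}

\section{Introduction}

Cabot and Thibault \cite{CT} showed that, if $\Phi$ is a proper, convex and
lower semicontinuous (lsc) function on a Banach space $X$, then at every
$\bar x\in\dom\Phi$, without any qualification condition,
\begin{equation}
\mathrm N_{[\Phi\le\Phi(\bar x)]}(\bar x)=
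\limsup_{\substack{x\to\bar x,\ \alpha\ge0\\ \alpha(\Phi(x)-\Phi(\bar x))\to0\\
\alpha\ip{\cdot}{x-\bar x}\to0}}\alpha\,\partial\Phi(x).\label{formula}
\end{equation}
Hantoute and Svensson \cite{HS} gave a formula with
$\varepsilon$-subdifferentials which is valid in every dual pair $(X,Y)$. They
derived (\ref{formula}) from it when $X$ is Banach, when $\Phi$ is epi-pointed,
and under related continuity assumptions. Some restriction is unavoidable, since
$\partial\Phi$ may be empty everywhere \cite{BR}. However, the two main
restrictions look unrelated: one is metric completeness, and the other is weak
compactness. We ask what they have in common, and on which convex sets exact
subdifferential formulas are valid.

We isolate a property of convex sets, called \emph{uniform completeness}, which
contains both restrictions. It implies the Br{\o}ndsted--Rockafellar theorem and
formula (\ref{formula}) in any dual pair (Theorems \ref{tBR} and
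\ref{tnormal}). For bounded convex Borel sets in the dual of a separable Banach
space, extremal in their weak* closure, it is equivalent to the density of
subgradients (Theorem \ref{tconverse}).

Our main result concerns the duality between measures and bounded continuous
functions on a Polish space. Let $K$ be a band of probability measures, that is,
a class stable under countable convex combinations and absolute continuity. In
general $K$ is neither compact nor complete for the usual metrics of narrow
convergence. We prove in Theorem \ref{tmain} that, nevertheless,
\begin{equation}
K\text{ is a }G_\delta\text{ set}\ \Longrightarrow\
\text{(\ref{formula}) holds for every proper, lsc, convex function on }K.
\label{imp}
\end{equation}
The Bishop--Phelps theorem and the maximal monotonicity of subdifferentials then
hold on $K$ as well. Suppose now that $K$ is Borel and extremal; extremality is
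automatic when $K$ consists of the measures carried by sets of a prescribed
kind. Then the converse of (\ref{imp}) holds in the strongest sense. If $K$ is
not $G_\delta$, some proper, lsc, convex function on $K$ has no subgradient, and
no non-constant continuous function supports its domain.

For instance, the exact theory is valid for atomless measures and for singular
measures, and fails for purely atomic and for absolutely continuous ones. It is
valid under a lower bound on the packing dimension, and fails under a lower
bound on the Hausdorff dimension. For upper bounds, the two dimensions exchange
their roles (Corollary \ref{cex}). For non-extremal bands we obtain a sufficient
condition and an obstruction, but no characterization (see Remark \ref{rraj}).

The classical positive results are due to Bishop and Phelps \cite{BP},
Br{\o}ndsted and Rockafellar \cite{BR} and Borwein \cite{Bo} for Banach spaces,
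to Phelps \cite{Ph} for weak* closed sets, and to Correa, Hantoute and
P\'erez-Aros \cite{CHP} for epi-pointed functions. Sets without support points
were constructed in \cite{Kl,Pe,Fo}. Peck's set \cite{Pe} is bounded, complete
and metrizable, so that topological completeness alone does not suffice in
general. Our definition is a uniform version of Frol\'{\i}k's complete sequences
of covers \cite{Fr}, and Theorem \ref{tvar} adapts the iteration of Borwein and
Preiss \cite{BoP}. The closest earlier work is that of Ghoussoub and Maurey on
optimization over strong $G_\delta$ and $H_\delta$ sets (\cite{GM}; see also
\cite{DG}). Their linear perturbation principle gives generic attainment, which
is false in our setting (Remark \ref{rgeneric}). Our negative results use
Hurewicz-type arguments \cite{KLW}, and parallel Preiss' theorem on the validity
of Prokhorov's compactness criterion \cite{Pr}.

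Section \ref{s2} fixes the notation. Section \ref{s3} introduces uniformly
complete sets and proves a variational principle, from which the exact formulas
are derived in Section \ref{s4}. Section \ref{s5} deals with necessity, and
Section \ref{s6} with measures. The three principal lemmas are proved in the
Appendix.

\section{Notations and Definitions\label{s2}}

Throughout, $(X,Y)$ is a separated dual pair of real vector spaces. The space
$X$ has any compatible topology, and the word \emph{weak} refers to
$\sigma(X,Y)$. The space $Y$ has the topology $\sigma(Y,X)$, unless a norm is
mentioned. We write $\N:=\{1,2,\dots\}$.

The set of proper, convex, lsc functions $\Phi:X\to\R\cup\{+\infty\}$ is
$\Gamma_0(X)$. The conjugate of $\Phi$ is $\Phi^*$, and
$[\Phi\le r]:=\{x\mid\Phi(x)\le r\}$. For $x\in\dom\Phi$ and $\varepsilon\ge0$,
\[
\partial_\varepsilon\Phi(x):=\{y\in Y\mid
\ip{y}{u-x}\le\Phi(u)-\Phi(x)+\varepsilon\ \text{ for all }u\in X\}.
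\]
This set is taken to be empty when $x\notin\dom\Phi$, and
$\partial\Phi:=\partial_0\Phi$. The normal cone to $C$ at $\bar x\in C$ is
$\mathrm N_C(\bar x):=\{y\mid\ip{y}{u-\bar x}\le0\text{ for all }u\in C\}$. The
right-hand side of (\ref{formula}) is the set of limits of nets $\alpha_iy_i$,
where $\alpha_i\ge0$, $y_i\in\partial\Phi(x_i)$, $x_i\to\bar x$,
$\alpha_i(\Phi(x_i)-\Phi(\bar x))\to0$ and $\alpha_i\ip{y_i}{x_i-\bar x}\to0$.
The function $\Phi$ is \emph{epi-pointed} if $\Phi^*$ is finite and
Mackey-continuous at some point $y_1$. The sublevel sets of $\Phi-y_1$ are then
weakly compact.

Let $\mathcal A$ be the family of nonempty, compact, absolutely convex subsets
of $Y$. The support functions $\sigma_A$, $A\in\mathcal A$, generate the Mackey
topology of $X$. A function $h:X\to\R$ is \emph{$A$-Lipschitz} if
$h(u)-h(v)\le\sigma_A(u-v)$ for all $u,v$. If $h$ is convex and $A$-Lipschitz,
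with $A\in\mathcal A$, then it is Mackey-continuous and weakly lsc. Hence, for
any proper convex function $\varphi$, the Moreau--Rockafellar sum rule \cite{Za}
gives
\begin{equation}
x\text{ minimizes }\varphi+h\ \Longrightarrow\
-g\in\partial\varphi(x)\text{ for some }g\in\partial h(x)\subset A.\label{sum}
\end{equation}

By a \emph{disc} we mean a nonempty bounded set $D\subset Y$ such that
$\sum_nt_ny_n$ converges to a point of $D$ whenever $y_n\in D$ and
$\sum_n|t_n|\le1$. Members of $\mathcal A$ are discs. So is the closed unit ball
$B_Y$, when $Y$ is a Banach space and $X\subset Y^*$.

Let $Y$ be a Banach space, and let $K\subset Y^*$ be bounded and convex, with
weak* closure $\overline K$. A subset of $\overline K$ is \emph{small} if it is
covered by countably many weak* compact sets, each at a positive norm distance
from $K$. As in \cite{GM}, $K$ is a \emph{strong $G_\delta$} if
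$\overline K\setminus K$ is small.

A subset of a Polish space is \emph{analytic} if it is empty or a continuous
image of $\N^\N$. Borel sets and their projections are analytic, and analytic
sets have the Baire property \cite{Ke}. We shall use the following theorem of
Kechris, Louveau and Woodin (\cite{KLW}; \cite[Theorem 21.22]{Ke}).

\smallskip
\noindent(KLW) \emph{Let $Z$ and $K$ be disjoint subsets of a Polish space, with
$Z$ analytic. If every $F_\sigma$ set containing $Z$ meets $K$, then $Z\cup K$
contains a Cantor set in which the points of $K$ form a countable dense subset.}

\section{Perturbed minimization on uniformly complete sets\label{s3}}

\begin{defi}\label{duc}
A nonempty convex set $K\subset X$ is uniformly complete, with respect to a disc
$D$, if there are numbers $\delta_n>0$ and sets $A_n(x)\in\mathcal A$,
$A_n(x)\subset D$ $(n\in\N$, $x\in K)$, with the following property. Put
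\[
U_n(x):=\{u\in K\mid\sigma_{A_n(x)}(u-x)\le\delta_n\}.
\]
If $F_1\supset F_2\supset\cdots$ are nonempty, relatively weakly closed subsets
of $K$, and each $F_n$ is covered by finitely many of the sets $U_n(x)$, then
$\bigcap_nF_n\ne\emptyset$.
\end{defi}

The seminorm defining $U_n(x)$ may depend on $x$, but the radius $\delta_n$ and
the disc $D$ may not.

\begin{lem}\label{lex}
A nonempty convex set $K$ is uniformly complete in each of the following cases:

\emph{(i)} $K$ is weakly compact.

\emph{(ii)} For some $A\in\mathcal A$, the seminorm $\sigma_A$ induces on $K$ a
complete metric whose topology is finer than the weak one. This includes the
case where $K=X$ is a Banach space and $Y=X^*$.

\emph{(iii)} $Y$ is a Banach space, $X=Y^*$, and $K$ is a bounded strong
$G_\delta$. Here $D=B_Y$, and each $A_n(x)$ is the absolutely convex hull of a
finite set.
\end{lem}

\begin{dem}
In (i) take $D=A_n(x)=\{0\}$. In (ii) take $D=A_n(x)=A$ and $\delta_n=1/n$. Any
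sequence $u_n\in F_n$ is then totally bounded, and its cluster points lie in
every $F_n$.

In (iii) write $\overline K\setminus K=\bigcup_nL_n$, with $L_n$ weak* compact,
and choose $0<\delta_n<\operatorname{dist}(L_n,K)$. For $x\in K$ the weak* open
sets $\{z\mid|\ip{y}{z-x}|>\delta_n\}$, $y\in B_Y$, cover $L_n$. Let $A_n(x)$ be
the absolutely convex hull of the vectors $y$ of a finite subcover. Then the
weak* closure of $U_n(x)$ misses $L_n$, and so does that of $F_n$. By
compactness, the weak* closures of the $F_n$ have a common point. It lies in no
$L_n$, hence in $K$, and therefore in every $F_n$.
\end{dem}

\begin{thm}\label{tvar}
Let $K$ be uniformly complete with respect to $D$, and let
$\varphi:K\to\R\cup\{+\infty\}$ be proper, weakly lsc and bounded below. Given
$x_0\in K$ and $\eta>0$, there are $A\in\mathcal A$, $A\subset\eta D$, and a
convex $A$-Lipschitz function $h:X\to[0,+\infty)$, with $h(x_0)=0$, such that
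$\varphi+h$ attains its infimum on $K$.
\end{thm}

\begin{dem}
Put $\lambda_n:=2^{-n}\eta$, and choose $\varepsilon_n>0$ such that
$\varepsilon_{n+1}\le\varepsilon_n/2$ and $6\varepsilon_n\le\lambda_n\delta_n$.
Starting with $\varphi_0:=\varphi$, we define functions $\varphi_n$, and write
$m_n:=\inf_K\varphi_n$.

Given $\varphi_{n-1}$, choose $x_n\in K$ with
$\varphi_{n-1}(x_n)\le m_{n-1}+\varepsilon_n$. Let $W_n$ be a finite
$(\delta_n/2)$-net of the segment $[x_0,x_n]$ for the seminorm $\sigma_D$, and
let $A_n$ be the convex hull of $\bigcup_{w\in W_n}A_n(w)$. Then
$A_n\in\mathcal A$ and $A_n\subset D$. Set
\[
h_n(u):=\min_{v\in[x_0,x_n]}\sigma_{A_n}(u-v),\qquad
\varphi_n:=\varphi_{n-1}+\lambda_nh_n.
\]
The function $h_n$ is convex, nonnegative and $A_n$-Lipschitz, and it vanishes
at $x_0$ and $x_n$. Hence $m_{n-1}\le m_n\le m_{n-1}+\varepsilon_n$, and
$m:=\lim_nm_n$ satisfies $m\le m_{n-1}+2\varepsilon_n$.

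The sets $F_n:=\{u\in K\mid\varphi_n(u)\le m+\varepsilon_n\}$ are relatively
weakly closed and decreasing, and $x_n\in F_n$. For $u\in F_n$ we have
\[
\lambda_nh_n(u)\le m+\varepsilon_n-m_{n-1}\le3\varepsilon_n,
\]
so that $h_n(u)\le\delta_n/2$. Thus $F_n\subset\bigcup_{w\in W_n}U_n(w)$, and
there exists $x\in\bigcap_nF_n$.

The map $(y_n)\mapsto\sum_n\lambda_ny_n$ is continuous on the compact set
$\prod_nA_n$, because $D$ is bounded. Its range $A$ therefore belongs to
$\mathcal A$, and it satisfies $A\subset\eta D$ and
$\sigma_A=\sum_n\lambda_n\sigma_{A_n}$. So $h:=\sum_n\lambda_nh_n$ is finite,
convex and $A$-Lipschitz, and $h(x_0)=0$. Finally,
$(\varphi+h)(x)=\lim_n\varphi_n(x)\le m\le\inf_K(\varphi+h)$.
\end{dem}

\section{Exact subdifferential formulas\label{s4}}

We first pass from $\varepsilon$-subgradients to exact ones.

\begin{thm}\label{tBR}
Let $\Phi\in\Gamma_0(X)$ and $y_0\in\partial_\varepsilon\Phi(x_0)$, and put
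$\psi:=\Phi-y_0$. Assume that $[\psi\le\psi(x_0)]$ is contained in a set $K$
which is uniformly complete with respect to $D$. Then, for all $B\in\mathcal A$
and $\lambda,\eta>0$, there are $x\in K$ and $y\in\partial\Phi(x)$ such that
\begin{gather*}
y\in y_0+\lambda B+\eta D,\qquad\sigma_B(x-x_0)\le\varepsilon/\lambda,\\
-\varepsilon\le\psi(x)-\psi(x_0)\le0,\qquad
-\varepsilon\le\ip{y-y_0}{x-x_0}\le0.
\end{gather*}
\end{thm}

\begin{dem}
Apply Theorem \ref{tvar} to $\psi+\lambda\sigma_B(\cdot-x_0)$, and put
$k:=\lambda\sigma_B(\cdot-x_0)+h$. Then $k\ge0=k(x_0)$, and $\psi+k$ attains its
infimum on $K$ at some $x$. Outside $K$ we have $\psi+k>\psi(x_0)$, so that $x$
is a global minimizer. The inequalities
\[
\psi(x)+k(x)\le\psi(x_0)\le\psi(x)+\varepsilon
\]
give the second and third assertions. By (\ref{sum}), there is
$g\in\partial k(x)\subset\lambda B+\eta D$ with $y:=y_0-g\in\partial\Phi(x)$.
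Finally,
\[
-\varepsilon\le\psi(x)-\psi(x_0)\le\ip{y-y_0}{x-x_0}
=\ip{g}{x_0-x}\le k(x_0)-k(x)\le0.
\]
\end{dem}

\begin{thm}\label{tnormal}
Let $\Phi\in\Gamma_0(X)$. Assume that, for some $y_1\in\dom\Phi^*$, each sublevel
set of $\Phi-y_1$ is contained in a uniformly complete set. Then
\emph{(\ref{formula})} holds at every $\bar x\in\dom\Phi$.
\end{thm}

\begin{dem}
We may suppose that $\bar x=0$ and $\Phi(0)=0$. If $y\in\partial\Phi(x)$ and
$\Phi(u)\le0$, then $\ip{\alpha y}{u}\le\alpha\ip{y}{x}-\alpha\Phi(x)$ for all
$\alpha\ge0$. This gives the inclusion ``$\supset$''.

Take now $\xi\in\mathrm N_{[\Phi\le0]}(0)$. For every $\varepsilon>0$ we have
\begin{equation}
\xi\in\cl E,\qquad
E:=\bigcup\nolimits_{\alpha>0}\partial_\varepsilon(\alpha\Phi)(0).\label{eps}
\end{equation}
This is contained in \cite[Corollary 7]{HS}; here is a short proof. The set $E$
is convex, and it contains $(\varepsilon/c)y$ whenever $c>\Phi^*(y)$. In
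particular, $0\in\cl E$. If $\xi\notin\cl E$, there is $v\in X$ with
$\ip{\xi}{v}>\sigma_E(v)\ge0$, and after scaling $\sigma_E(v)\le\varepsilon$.
Then $\ip{y}{v}\le\Phi^*(y)$ for all $y$, that is, $\Phi(v)\le0$. This
contradicts $\ip{\xi}{v}>0$.

Fix $B\in\mathcal A$, a continuous seminorm $q$ on $Y$, and $\delta\in(0,1)$. By
(\ref{eps}), there are $\alpha>0$ and
$y'\in\partial_{\delta^2/2}(\alpha\Phi)(0)$ with $q(y'-\xi)<\delta$. For small
$t>0$, the vector $y_0:=(1-t)y'+t\alpha y_1$ belongs to
$\partial_{\delta^2}(\alpha\Phi)(0)$ and satisfies $q(y_0-\xi)<\delta$. In the
identity
\[
\alpha\Phi-y_0=(1-t)(\alpha\Phi-y')+t\alpha(\Phi-y_1),
\]
the first term on the right is bounded below. So each sublevel set of
$\alpha\Phi-y_0$ lies in a sublevel set of $\Phi-y_1$.

We apply Theorem \ref{tBR} to $\alpha\Phi$ with $\varepsilon=\delta^2$,
$\lambda=\delta$, the set $B+[-1,1]y_0$, and $\eta$ so small that $q\le\delta$ on
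$\eta D$. We obtain $x$ and $y\in\alpha\,\partial\Phi(x)$ such that
$\sigma_B(x)+|\ip{y_0}{x}|\le\delta$ and
\[
|\alpha\Phi(x)|\le2\delta,\qquad|\ip{y}{x}|\le2\delta,\qquad
q(y-\xi)\le\delta\big(3+q(\xi)+\sup\nolimits_Bq\big).
\]
As $B$, $q$ and $\delta$ are arbitrary, the inclusion ``$\subset$'' follows.
\end{dem}

By Lemma \ref{lex}(i)--(ii), Theorem \ref{tnormal} contains the epi-pointed case
\cite[Lemma 13]{HS} and the Banach case \cite{CT}. For bounded domains we have
two further consequences.

\begin{cor}\label{cmax}
Let $\Phi\in\Gamma_0(X)$ have its domain in a bounded set $K$ which is uniformly
complete with respect to $D$. Then the range of $\partial\Phi$ meets
$y_0+\eta D$ for all $y_0\in Y$ and $\eta>0$, and $\partial\Phi$ is maximal
monotone in $X\times Y$.
\end{cor}

\begin{dem}
For every $y_0$ the function $\psi:=\Phi-y_0$ is bounded below, since it has a
continuous affine minorant and a bounded domain. So the first assertion follows
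from Theorem \ref{tBR}, with $B=\{0\}$ and $\varepsilon$ large.

Let $y_0\notin\partial\Phi(x_0)$. Choose $v$ and $r$ with $\psi(v)<r<\psi(x_0)$,
and a continuous affine function $\ell\le\psi$ with $\ell(x_0)>r$. Put
$k:=t|\ell-\ell(x_0)|$, where $t>0$ is so small that $\psi(v)+k(v)<r$. Apply
Theorem \ref{tvar} to $\psi+k$, with base point $v$. The minimizer $x$ of
$\psi+k+h$ satisfies $\ell(x)\le\psi(x)<r$. By (\ref{sum}), there is
$y\in\partial\Phi(x)$ with $y_0-y\in\partial(k+h)(x)$, whence
\[
\ip{y-y_0}{x-x_0}\le h(x_0)-k(x)\le\eta\,\sigma_D(x_0-v)-t(\ell(x_0)-r).
\]
This is negative for small $\eta$, which proves maximality.
\end{dem}

\section{Necessity for extremal sets\label{s5}}

In this section $Y$ is a separable Banach space, $X=Y^*$, and topological notions
in $X$ refer to the weak* topology. A bounded convex Borel set $K\subset X$ is
\emph{extremal} if every Borel probability measure on $\overline K$ whose
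barycenter lies in $K$ is carried by $K$.

\begin{thm}\label{tconverse}
For a nonempty, bounded, convex, extremal Borel set $K\subset Y^*$, the following
are equivalent:

\emph{(i)} $K$ is uniformly complete with respect to $B_Y$.

\emph{(ii)} For every proper, convex, lsc function $\Phi:K\to[0,+\infty]$, the
vectors $y\in Y$ such that $\Phi-y$ attains its infimum on $K$ are norm dense in
$Y$.

\emph{(iii)} $K$ is a strong $G_\delta$.
\end{thm}

\begin{dem}
For (i)$\Rightarrow$(ii), apply Theorem \ref{tvar} to $\Phi-y_0$, extend $\Phi$
by $+\infty$, and use (\ref{sum}). The implication (iii)$\Rightarrow$(i) is Lemma
\ref{lex}(iii). The implication (ii)$\Rightarrow$(iii) is Lemma \ref{ltree} of
the Appendix.
\end{dem}

\section{Functions of measures\label{s6}}

Let $T$ be a Polish space, and let $\Prob(T)$ be the set of its Borel probability
measures, with the narrow topology. A \emph{band} is a nonempty set
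$K\subset\Prob(T)$ which is stable under countable convex combinations, and which
contains every probability measure absolutely continuous with respect to one of
its members.

We always assume that each nonempty open set is charged by some member of $K$;
this is achieved by replacing $T$ with a closed subset. Normalized restrictions
to small balls then approximate the Dirac measures, so that $K$ is dense in
$\Prob(T)$. We work in the dual pair
\[
X:=\operatorname{span}K,\qquad Y:=C_b(T),\qquad\ip{y}{\mu}:=\int y\,d\mu.
\]
Since $K=X\cap\Prob(T)$ is closed in $X$, the proper, convex, narrowly lsc
functions on $K$ are the members of $\Gamma_0(X)$ with domain in $K$. We denote
their set by $\Gamma_0(K)$.

A Borel band $K$ is \emph{extremal} if every probability measure on $\Prob(T)$
with barycenter in $K$ is carried by $K$. This holds whenever
$K=\{\mu\mid\mu(E)=1\text{ for some }E\in\mathcal E\}$ for a family $\mathcal E$
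of Borel sets, because a set which carries a barycenter carries almost all of its
components.

The following is the main result of the paper. Its proof rests on Lemmas
\ref{lauto} and \ref{lobs} of the Appendix.

\begin{thm}\label{tmain}
Let $K\subset\Prob(T)$ be a band.

\emph{(a)} If $K$ is a $G_\delta$ subset of $\Prob(T)$, then it is uniformly
complete with respect to the unit ball of $C_b(T)$. Consequently, for every
$\Phi\in\Gamma_0(K)$, formula \emph{(\ref{formula})} holds on $\dom\Phi$, the
operator $\partial\Phi$ is maximal monotone, and its range is norm dense in
$C_b(T)$.

\emph{(b)} Assume either that $K$ is Borel, extremal and not $G_\delta$, or that
some dense $G_\delta$ subset of $T$ is null for every member of $K$. Then there
is $\Phi\in\Gamma_0(K)$ such that $\partial\Phi(\mu)=\emptyset$ for all $\mu$.
Moreover, $\dom\Phi$ is closed in $K$, and no non-constant $y\in C_b(T)$ attains
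its supremum on it.
\end{thm}

\begin{dem}
Let $S$ be a metrizable compactification of $T$. Then $T$ is a dense $G_\delta$
in $S$, and $\Prob(T)$ is a dense $G_\delta$ subspace of the compact set
$\Prob(S)\subset C(S)^*$. Thus $K$ is a dense band in $\Prob(S)$.

(a) By Lemma \ref{lauto}, $K$ is a strong $G_\delta$ in $C(S)^*$. Lemma
\ref{lex}(iii) provides sets $A_n(\mu)$ generated by finitely many functions of
the unit ball of $C(S)$. Their restrictions to $T$ satisfy Definition \ref{duc}
in the pair $(X,C_b(T))$, since the two weak topologies agree on $K$. It remains
to apply Theorem \ref{tnormal} and Corollary \ref{cmax}.

(b) We exhibit a set $Z$ as required in Lemma \ref{lobs}. In the first case take
$Z:=\Prob(S)\setminus K$, which is Borel and not $F_\sigma$. A probability
measure on $\Prob(S)$ with barycenter in $K$ is carried by $\Prob(T)$, hence by
$K$.

In the second case, let $H$ be the given null set, and take
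$Z:=\{\mu\in\Prob(S)\mid\mu(H)=1\}$. This is a dense $G_\delta$ subset of
$\Prob(S)$. By Baire's theorem, every $F_\sigma$ set containing $Z$ has interior
points, and so meets $K$. If a probability measure charges $Z$, its barycenter
charges $H$ and is not in $K$.
\end{dem}

Applying (a) also to indicator functions, we obtain the announced dichotomy.

\begin{cor}\label{cdich}
For an extremal Borel band $K$, the following are equivalent:

\emph{(i)} $K$ is a $G_\delta$ subset of $\Prob(T)$.

\emph{(ii)} Formula \emph{(\ref{formula})} holds for all $\Phi\in\Gamma_0(K)$ and
$\bar x\in\dom\Phi$.

\emph{(iii)} $\partial\Phi$ is maximal monotone for every $\Phi\in\Gamma_0(K)$.

\emph{(iv)} Every $\Phi\in\Gamma_0(K)$ has a subgradient at some point.

\emph{(v)} For every nonempty convex set $C$, closed in $K$, the functions which
attain their supremum on $C$ are norm dense in $C_b(T)$.
\end{cor}

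Theorem \ref{tmain} can also be read as a regularity statement for minimizers. We
say that a function $J$ on $\Prob(T)$ \emph{has no gap} with respect to $K$ if
every $\mu\in\dom J$ is the limit of a sequence $\mu_n\in K$ with
$J(\mu_n)\to J(\mu)$.

\begin{cor}\label{cgap}
Let $K$ be a $G_\delta$ band, and let $J$ be a proper, convex, lsc function on
$\Prob(T)$ with no gap with respect to $K$. Then, for a norm dense set of
$y\in C_b(T)$, the infimum of $J-y$ over $\Prob(T)$ is attained at a member of
$K$. In the cases of Theorem \emph{\ref{tmain}(b)}, there is such a function $J$
for which this happens for no $y$.
\end{cor}

\begin{dem}
In the absence of a gap, $J-y$ has the same infimum on $K$ and on $\Prob(T)$. So
the first assertion follows from Theorem \ref{tmain}(a). For the second, let $J$
be the lsc envelope on $\Prob(T)$ of the function $\Phi$ of Theorem
\ref{tmain}(b). It has no gap, and it agrees with $\Phi$ on $K$.
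\end{dem}

We now specify the theorem to the usual classes of measures on a cube.

\begin{cor}\label{cex}
Let $T=[0,1]^d$ and $0<s<d$. The conclusions of Theorem \emph{\ref{tmain}(a)}
hold for the bands in the left column below, and those of Theorem
\emph{\ref{tmain}(b)} for the bands in the right column. All sets are understood
to be Borel.
\begin{center}
\upshape\small
\begin{tabular}{l|l}
atomless & purely atomic\\
singular & absolutely continuous\\
null on all sets of packing dimension $<s$ &
null on all sets of Hausdorff dimension $<s$\\
carried by a set of Hausdorff dimension $\le s$ &
carried by a set of packing dimension $\le s$
\end{tabular}
\end{center}
\end{cor}

\begin{dem}
Each class is a band containing either Lebesgue measure or all Dirac measures.
For a family $\mathcal F$ of compact sets which is compact in the Hausdorff
metric, put $\rho_{\mathcal F}(\mu):=\max_{F\in\mathcal F}\mu(F)$. This function
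is upper semicontinuous, because $(\mu,F)\mapsto\mu(F)$ is. We use two such
families. The family $\mathcal F_j$ consists of the sets with at most $j$ points.
The family $\mathcal F_{j,t}$ consists of the compact sets which, for every
$i\in\N$, can be covered by at most $j2^{it}$ closed balls of radius $2^{-i}$.
The packing dimension of a set is the infimum of those $t>0$ for which it is
covered by countably many members of $\bigcup_j\mathcal F_{j,t}$
\cite[Chapter 5]{Ma}.

\emph{Left column.} The first band is $\{\rho_{\mathcal F_1}=0\}$. The third is
the intersection of the sets $\{\rho_{\mathcal F_{j,t}}=0\}$ over $j\in\N$ and
rational $t\in(0,s)$; this remains true for $s=d$. So both are $G_\delta$. A
measure $\mu$ is singular exactly when, for every $n$, there is an open set $O$
of Lebesgue measure less than $2^{-n}$ with $\mu(O)>1-2^{-n}$. The fourth band
has the same description, with $O$ a union of open balls whose radii satisfy
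$\sum_ir_i^{s+1/n}<2^{-n}$. For fixed $n$ these are open conditions on $\mu$.

\emph{Right column.} There is a dense $G_\delta$ subset of $T$ of Hausdorff
dimension zero, which settles the second and third bands. The first band is
$\{\sup_j\rho_{\mathcal F_j}=1\}$, and the fourth is the intersection of the sets
$\{\sup_j\rho_{\mathcal F_{j,t}}=1\}$ over rational $t>s$. Both are therefore
Borel, and they are extremal. They are dense, and disjoint from the dense
$G_\delta$ band of measures null on all sets of packing dimension less than $d$.
By Baire's theorem they are not $G_\delta$.
\end{dem}

\begin{rem}\label{rgeneric}
\upshape For $K=\Prob(T)$, Theorem \ref{tmain}(a) is essentially classical, since
a complete bounded-Lipschitz metric brings us to Lemma \ref{lex}(ii). For other
bands, density cannot be improved to genericity. Let $K$ consist of the atomless
measures on $[0,1]$. A function $y$ attains its supremum on $K$ only if it has
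uncountably many maximum points, and such functions form a meager subset of
$C[0,1]$.
\end{rem}

\begin{rem}\label{rraj}
\upshape Extremality cannot be dropped from Corollary \ref{cdich}. Let $K$ be the
band of probability measures on the circle whose Fourier coefficients tend to
zero. Let $A$ consist of the functions $\sum_{n\ge0}(a_n\cos nt+b_n\sin nt)$ with
$\sum_n(|a_n|+|b_n|)\le1$. This set is a continuous image of the weak* compact
unit ball of $\ell_1$, and Lemma \ref{lex}(ii) applies to it. So $K$ is uniformly
complete, and (ii)--(v) hold. However, $K$ is dense and misses the dense
$G_\delta$ set $\bigcap_j\bigcup_{n\ge j}\{\mu\mid|\hat\mu(n)|>1/2\}$, so that it
is not $G_\delta$.
\end{rem}

\section{Technical Appendix: The Three Main Lemmas}

The first lemma completes the proof of Theorem \ref{tconverse}.

\begin{lem}\label{ltree}
Let $Y$ and $K$ be as in Theorem \emph{\ref{tconverse}}, and assume that $K$ is
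not a strong $G_\delta$. Then there is a proper, convex, lsc function
$\Phi:K\to[0,+\infty]$ such that $\Phi-y$ has no minimizer on $K$ whenever
$\|y\|\le1$.
\end{lem}

\begin{dem}
\emph{Step 1: a tree in $K$.} Let $\pi:\N^\N\to\overline K\setminus K$ be a
continuous surjection. Remove from $\N^\N$ all open sets with small image, and
call $P$ the remaining closed set. The removed set has small image, by the
Lindel\"of property. Hence $P\ne\emptyset$, and no nonempty relatively open set
$O\subset P$ has small image. In particular, $\cl\pi(O)$ is at norm distance zero
from $K$.

Fix a complete metric on $P$ and a metric for the weak* topology of
$\overline K$. For finite sequences $s$ of positive integers, of length $|s|$, we
define nonempty open sets $O_s\subset P$, starting with $O_\emptyset:=P$. Given
$O_s$, choose
\[
z_s\in\cl\pi(O_s),\quad x_s\in K\quad\text{with}\quad
\|x_s-z_s\|\le4^{-|s|}/l(s),
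\]
where $l(s)$ is the last entry of $s$, and $l(\emptyset):=1$. Take $p_m\in O_s$
with $\pi(p_m)\to z_s$. Let $O_{(s,m)}$ be an open neighborhood of $p_m$, with
closure in $O_s$ and diameter at most $2^{-|s|}$, whose image has diameter at
most $1/m$. Then
\begin{equation}
x_{(s,m)}\to z_s\quad\text{as }m\to\infty.\label{child}
\end{equation}
For $b\in\N^\N$, the sets $O_{(b_1,\dots,b_n)}$ shrink to a point $p_b\in P$. So
the continuity of $\pi$ gives
\begin{equation}
x_{s^j}\to\pi(p_b)\notin K\quad\text{if }|s^j|\to\infty\text{ and }
s^j\to b\text{ coordinatewise}.\label{branch}
\end{equation}

\emph{Step 2: moving all deep limit points out of $K$.} Choose $r_m\in K$
converging to a point $r_\infty\in\overline K\setminus K$. With the convention
$s_k:=1$ for $k>|s|$, put
\[
w_s:=\tfrac23\,x_s+\sum_{k\ge1}4^{-k}r_{s_k}.
\]
This is a finite convex combination of points of $K$. Let $c$ be one plus the
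norm diameter of $K$. By (\ref{child}), the weak* limit of $w_{(s,m)}$ as
$m\to\infty$ exists, and
\begin{equation}
\big\|\lim\nolimits_mw_{(s,m)}-w_s\big\|\le c\,4^{-|s|}.\label{near}
\end{equation}
Put $\gamma_n:=2c\,4^{-n}$, and let $\Xi$ be the closure of the set of all
$(w_s,\gamma_{|s|})$ in $\overline K\times\R$. Each point of the compact set
$\Xi$ has height $0$ or $\gamma_n$ for some $n$.

We claim that $(w,0)\in\Xi$ implies $w\notin K$. Indeed, $w=\lim_jw_{s^j}$ with
$|s^j|\to\infty$. Along a subsequence, $x_{s^j}\to u\in\overline K$ and
$s^j_k\to b_k\in\N\cup\{\infty\}$ for every $k$. Thus
$w=\frac23u+\sum_k4^{-k}r_{b_k}$. Either some $b_k$ is infinite, or $u\notin K$
by (\ref{branch}). In both cases $w$ is the barycenter of a measure charging
$\overline K\setminus K$, and the claim follows from extremality.

\emph{Step 3: the function.} For $x\in K$ put
\[
\Phi(x):=\inf\{t\mid(x,t)\in\overline{\operatorname{co}}\,\Xi\}.
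\]
This function is proper, convex, lsc and nonnegative. Fix $y$ with $\|y\|\le1$,
and let $a_n:=\inf_{|s|=n}(\gamma_n-\ip{y}{w_s})$. By (\ref{near}),
$a_{n+1}\le a_n-\frac c2\,4^{-n}$. So the minimum of $t-\ip{y}{w}$ over
$(w,t)\in\Xi$ is $a:=\inf_na_n$, and it is attained only at height $0$. Since
$w_s\in K$, we also have $\inf_K(\Phi-y)=a$.

Suppose that this infimum is attained at $x\in K$. Then $(x,\Phi(x))$ is the
barycenter of a probability measure on $\Xi$, which must be carried by the points
of height $0$. By Step 2, this contradicts the extremality of $K$.
\end{dem}

In the remaining lemmas $S$ is a compact metrizable space, and measures on $S$
have the weak* topology and the total variation norm. The next lemma shows that,
for bands, the uniformity required in Definition \ref{duc} is automatic.

\begin{lem}\label{lauto}
Every $G_\delta$ band $K\subset\Prob(S)$ is a strong $G_\delta$.
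\end{lem}

\begin{dem}
Put $K_+:=\R_+K$ and, for $\mu\in\Prob(S)$,
\[
\beta(\mu):=1-\sup\{\nu(S)\mid\nu\in K_+,\ \nu\le\mu\}.
\]
We need three properties of $\beta$. First, $\beta>0$ outside $K$. Indeed, if
$\nu_n\in K_+$, $\nu_n\le\mu$ and $\nu_n(S)\to1$, then
$\mu\ll\sum_n2^{-n}\nu_n$, and so $\mu\in K$. Second,
$2\beta(\mu)\le\|\mu-\nu\|$ for every $\nu\in K$, as one sees by considering
$\mu\wedge\nu$. Third, each set $\{\beta<r\}$ is the projection of a Borel set,
and hence has the Baire property.

\emph{Claim. Every nonempty compact set $L\subset\Prob(S)\setminus K$ has a
nonempty relatively open subset on which $\inf\beta>0$.}

Suppose not. The sets $\{\beta\ge1/j\}$ cover $L$ and have the Baire property in
$L$. So there are $r\in(0,1)$ and a nonempty relatively open set $V\subset L$
such that $V\cap\{\beta<r\}$ is meager in $V$. Consider the nonempty, locally
compact, metrizable space
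\[
R:=\{(\nu,\mu)\mid\mu\in V,\ 0\le\nu\le\mu,\ \nu(S)>1-r\},
\]
and its $G_\delta$ subset $G:=\{(\nu,\mu)\in R\mid\nu/\nu(S)\in K\}$.

Let $W\subset R$ be open, and let $(\nu,\mu)\in W$. By approximating $d\nu/d\mu$
in $L^1(\mu)$, we find a continuous function $g:S\to[0,1]$ with
$(g\mu,\mu)\in W$. This has two consequences.

On the one hand, $(g\mu',\mu')\in W$ for all $\mu'\in V$ close to $\mu$. Hence
the projection $R\to V$ is continuous and open, and preimages of meager sets are
meager. Since $G$ projects into $V\cap\{\beta<r\}$, the set $G$ is meager in $R$.

On the other hand, our supposition provides $\mu_j\in V$ with $\mu_j\to\mu$ and
$\beta(\mu_j)\to0$. Choose $\nu_j\in K_+$ with $\nu_j\le\mu_j$ and
$\|\mu_j-\nu_j\|\to0$. Then $g\nu_j\in K_+$ and $(g\nu_j,\mu_j)\to(g\mu,\mu)$, so
that $(g\nu_j,\mu_j)\in G\cap W$ for large $j$. Thus $G$ is a dense $G_\delta$ in
$R$. This contradicts Baire's theorem and proves the claim.

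Now let $L_0\subset\Prob(S)\setminus K$ be compact. Remove all its small
relatively open subsets, and call $L$ the remainder. As in Lemma \ref{ltree}, the
set $L_0\setminus L$ is small, and no nonempty relatively open subset of $L$ is
small. If $L$ were nonempty, the claim would give such a subset at a positive
distance from $K$. Being $\sigma$-compact, this subset would be small. Hence
$L=\emptyset$ and $L_0$ is small. As $\Prob(S)\setminus K$ is $\sigma$-compact,
it is small too.
\end{dem}

The last lemma constructs the function of Theorem \ref{tmain}(b). Here $S$ is a
metrizable compactification of the Polish space $T$.

\begin{lem}\label{lobs}
Let $K\subset\Prob(T)$ be a band, and let $Z\subset\Prob(S)\setminus K$ be an
analytic set. Assume that every $F_\sigma$ set containing $Z$ meets $K$, and that
no probability measure on $\Prob(S)$ with barycenter in $K$ charges $Z$. Then the
conclusions of Theorem \emph{\ref{tmain}(b)} hold.
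\end{lem}

\begin{dem}
\emph{Step 1: a compact family of measures.} Let $Q\subset\{0,1\}^\N$ be the set
of sequences with finite support. Any two countable dense subsets of the Cantor
set correspond under a homeomorphism. So (KLW) yields a continuous map
$\theta:\{0,1\}^\N\to\Prob(S)$ with $\theta(z)\in K$ for $z\in Q$, and
$\theta(z)\in Z$ for $z\notin Q$. In particular, there are
$r_0,r_1,r_2,\ldots\in K$ converging to some $r_\infty\in Z$. We also fix a
sequence $(u_k,v_k)_{k\in\N}$ in which every ordered pair from a countable dense
subset of $K$ occurs infinitely often.

Let $I:=\{0,1,2,\dots,\infty\}$, with its usual compact topology. Let $\Omega$
consist of the pairs $\omega=(z,t)\in\{0,1\}^\N\times I^\N$ such that, for every
$k$,
\begin{equation}
0<t_k<\infty\ \Longrightarrow\ z_i=1\text{ for some }i\in[k,k+t_k].\label{rule}
\end{equation}
The failure of (\ref{rule}) is an open condition, so that $\Omega$ is compact.
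Define continuous maps $\nu:\Omega\to\Prob(S)$ and $c:\Omega\to[0,1]$ by
\[
\nu(\omega):=\frac13\,\theta(z)+\sum_{k}4^{-k}r_{t_k}
+\frac13\sum_{t_k=0}2^{-k}u_k+\frac13\sum_{t_k\ne0}2^{-k}v_k,
\qquad c(\omega):=\sum_{t_k=0}2^{-k}.
\]
Call $\omega$ \emph{regular} if $z\in Q$ and no $t_k$ is infinite. In that case
$\nu(\omega)\in K$. The point $z=0$, $t=0$ is regular.

If $\rho\in\Prob(\Omega)$ and $\mu:=\int\nu\,d\rho\in K$, then $\rho$ is carried
by regular points. Indeed, $\int\theta(z)\,d\rho\le3\mu$, so that this barycenter
belongs to $K$. By the assumption on $Z$, we get $z\in Q$ almost surely.
Moreover, $4^{-k}\rho\{t_k=\infty\}\,r_\infty\le\mu$ and $r_\infty\notin K$,
whence $\rho\{t_k=\infty\}=0$.

\emph{Step 2: every regular point can be improved.} Let $y\in C_b(T)$ and
$\tau\in\{0,1\}$, and assume that $y$ is non-constant if $\tau=0$. There is a
pair $(u,v)$ in our sequence such that
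\[
\kappa:=\tau+\tfrac13\ip{y}{v-u}>0.
\]
For $\tau=1$ take $u=v$, and for $\tau=0$ use the density of $K$ in $\Prob(T)$.
At regular points put $f:=\tau c-\ip{y}{\nu}$.

Let $\omega=(z,t)$ be regular. Choose $k$ beyond the support of $z$ such that
$(u_k,v_k)=(u,v)$ and $2^{1-k}\|y\|_\infty<\kappa$. By (\ref{rule}), $t_k=0$. For
$m\in\N$, define $\omega^m=(z^m,t^m)$ by changing $z_{k+m}$ to $1$ and $t_k$ to
$m$. This is again a regular point of $\Omega$. Since $z^m\to z$, we have
$\theta(z^m)\to\theta(z)$ in $\Prob(S)$, hence narrowly in $\Prob(T)$. Therefore
\[
\limsup_{m\to\infty}f(\omega^m)-f(\omega)
\le-2^{-k}\kappa+2\cdot4^{-k}\|y\|_\infty<0.
\]

\emph{Step 3: the function.} For $\mu\in K$ put
\[
\Phi(\mu):=\inf\Big\{\int c\,d\rho\ \Big|\ \rho\in\Prob(\Omega),\
\int\nu\,d\rho=\mu\Big\}.
\]
By the compactness of $\Prob(\Omega)$, we have $\Phi\in\Gamma_0(K)$, the set
$C:=\dom\Phi$ is closed in $K$, and the infimum is attained for $\mu\in C$.

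With $y$ and $\tau$ as in Step 2, let $a:=\inf_C(\tau\Phi-y)$. For regular
$\omega$ we have $\nu(\omega)\in C$ and $\Phi(\nu(\omega))\le c(\omega)$, so that
$f(\omega)\ge a$. Step 2 then shows that $f(\omega)>a$ at every regular point.
Given $\mu\in C$, take an optimal $\rho$. By Step 1,
\[
\tau\Phi(\mu)-\ip{y}{\mu}=\int f\,d\rho>a.
\]
So $\tau\Phi-y$ has no minimizer on $C$. For $\tau=1$, this means that no $y$ is
a subgradient of $\Phi$. For $\tau=0$, it means that no non-constant $y$ attains
its supremum on $C$.
\end{dem}

\end{document}
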